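# Trading Storage for Foresight: Optimal Online Control of Ramping and Peak Demand with an Ideal Battery

Claude

*Autonomous unpublished manuscript*

## Abstract

Storage controllers for buildings are scored on ramping and peak demand, and the usual designs plan against a forecast. We determine how much additional storage replaces knowledge of the future when the battery is ideal (no losses, no power limit, export allowed). The benchmark knows all $T$ demands and has a battery of unit capacity whose initial charge it chooses. The controller sees $W\ge0$ steps ahead and starts half full. If $T/(W+1)\to\infty$ and the controller's capacity is $(2c+o(1))\ln(T/(W+1))$, the optimal competitive ratio for ramping tends to $2c(e^{1/c}-1)-1$. For nonnegative demand, the optimal ratio for the peak tends to $c(e^{1/c}-1)$. One controller attains both limits.

Without lookahead, this controller is exactly optimal for the peak at every finite horizon, and a fixed capacity $2R\ge2$ gives optimal ratios of order $T^{1/\lfloor R\rfloor}$. A variant with no lookahead and capacity $O(\epsilon^{-3}\log T)$ is within a factor $1+\epsilon$ of the benchmark simultaneously in ramping and, for nonnegative demand, in every $\ell_p$ norm of imports with $2\le p\le\infty$. The logarithm is necessary for each of these costs.

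## 1 Introduction

Storage lets buildings draw a smooth load from the grid while serving an irregular demand. The CityLearn Challenge (Vázquez-Canteli et al. 2020) asks for controllers that do this online, and scores them on several metrics at once. The 2021 edition was won by Khattar and Jin (2023), whose agent minimizes planned ramping plus learned virtual prices over a deterministic forecast. Its gains were concentrated in two metrics. In their main comparison, ramping and peak demand were 0.781 and 0.962 of the rule-based baseline, while the other four metrics lay between 0.996 and 1.010.

The analysis in that work concerns the search for the best parameters of the planner. It leaves open how well *any* online controller can do on these metrics, and whether one controller can be best for several of them. Offline, the answer is classical: the taut string flattens the load for all convex costs at once. Online, a controller that reacts quickly ramps on fluctuations that the battery could have absorbed, and one that reacts slowly drains the battery.

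In this paper, we resolve this tradeoff for an ideal battery, with no statistical assumption on demand. Our controller simulates one virtual battery for every constant level of import. It changes its output at a level only when the corresponding battery shows that the benchmark must have crossed that level too. Waiting for this evidence creates an energy debt, which is repaid by a bounded overshoot. The crux is that the waiting times of all levels integrate to at most the benchmark's capacity. This bounds the debt by a linear program whose dual solutions are demand sequences that defeat every controller.

Our contributions are as follows. Statements about peaks and $\ell_p$ norms assume nonnegative demand.

- A controller that is $(2K-1)$-competitive for ramping and $K$-competitive for the peak, for any chosen $K>1$, with an explicit storage requirement (Theorem 1).
- Lower bounds for all controllers. They are exact for the peak without lookahead and asymptotically exact for ramping (Theorem 2).
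- A closed-form asymptotic tradeoff between storage, lookahead and performance (Corollary 1).
- A forecast-free controller with logarithmically more storage that nearly matches the benchmark on ramping, the peak and the cubic cost used by Khattar and Jin, all at once (Theorem 3).

### 1.1 Related work

Offline smoothing goes back to production planning (Modigliani and Hohn 1955). The simultaneous optimality of the taut string is developed by Veinott (1971) and Salehi et al. (1998). Tuned deterministic planners are surveyed by Powell and Ghadimi (2022). Comparing an online algorithm with a clairvoyant that has fewer resources follows Sleator and Tarjan (1985) and Kalyanasundaram and Pruhs (2000).

The closest online results concern the peak. Bar-Noy, Johnson and Liu (2008) obtain a harmonic ratio for the peak *reduction* when the largest demand is known. Mo et al. (2021) find the optimal ratio for discharging a store when demand lies between known bounds. Bansal, Kimbrel and Pruhs (2007) find the optimal ratio $e$ for maximum speed in deadline scheduling. Running at a multiple of the current offline optimum is a standard idea in this literature, and our hardest inputs resemble the accelerating inputs of the last paper. That idea alone does not control ramping.

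Other work treats purchase and degradation costs (Chau, Zhang and Chen 2016; Umenberger and Rasmussen 2026), ramp constraints (Badiei, Li and Wierman 2015), or the number of rate changes (Bar-Noy, Mansour and Schieber 1998). Smoothed online optimization (Lin et al. 2013) penalizes movement of the state, whereas ramping penalizes the *acceleration* of cumulative import. We know of no earlier tight competitive analysis of ramping under a storage constraint.

Three of our ingredients are borrowed. Lazy updates appear in Lin et al. (2013), and the decomposition into levels appears in Lu, Chen and Andrew (2013). Our virtual batteries obey the clipped recursion that underlies dynamic programming for the fused lasso (Johnson 2013).

## 2 Preliminaries

### 2.1 Problem setup

Let $d_1,\dots,d_T\in\mathbb R$ be the net demands, with $T\ge2$. A schedule is a sequence of grid imports $e_1,\dots,e_T\in\mathbb R$, with $e_0=0$. The change in stored energy after step $t$ is
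$$S_t=\sum_{u\le t}(e_u-d_u).$$
The ramping cost and the peak are
$$V(e)=\sum_{t=1}^T|e_t-e_{t-1}|,\qquad P(e)=\max_{0\le t\le T}e_t.$$
We also consider $\|e^+\|_p$, where $z^+=\max(z,0)$ is applied coordinatewise. The episodic reward of Khattar and Jin is $-\|e^+\|_3^3$.

A schedule $e^*$ is *$C$-feasible* if
$$\Big|\sum_{t\in I}(e_t^*-d_t)\Big|\le C\quad\text{for every interval } I.\tag{1}$$
Equivalently, a battery of capacity $C$ can carry it out from some initial charge. Unless stated otherwise, the benchmark has $C=1$.

A controller has *lookahead* $W$ if $e_t$ depends only on the demands up to step $\min(t+W,T)$. It has *reserve* $R$ if $|S_t|\le R$ for all inputs and all $t$. It can then run on a battery of capacity $2R$ that starts half full. It is *$A$-competitive* for a cost if, on every input considered, its cost is at most $A$ times that of every 1-feasible schedule.

It suffices to consider deterministic controllers. Replacing a randomized controller by its mean schedule preserves lookahead and reserve, and does not increase any expected convex cost.

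### 2.2 Canonical approaches and solution functions

For an ideal battery, the planner of Khattar and Jin solves at step $t$
$$\min_{\bar e}\ \sum_{u=t}^T\big(|\bar e_u-\bar e_{u-1}|+\theta_u\bar e_u\big)\quad\text{s.t.}\quad\Big|S_{t-1}+\sum_{r=t}^u(\bar e_r-\hat d_r)\Big|\le R\quad(t\le u\le T).\tag{2}$$
Here $\bar e_{t-1}=e_{t-1}$, $\theta$ is the vector of virtual prices, and $\hat d$ is a forecast. We grant the planner the current demand, $\hat d_t=d_t$. Only $\bar e_t$ is executed. In the worst case, such a planner gains little from a larger battery.

**Proposition 1.** *Let $R>0$ and $T\ge R+2$, and let the forecast of future demand be zero. Let $\theta$ be any price vector for which (2) has a unique solution at $t=1$ when $d_1=0$. Then the planner's competitive ratio for ramping is at least $(T-1)/(R+1)$.*

For fixed $R\ge1$, the optimal ratio turns out to be of order $T^{1/\lfloor R\rfloor}$.

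## 3 Control with virtual batteries

A schedule is determined by whether $e_t>v$, for each level $v$ and step $t$. We make this decision separately at each level $v\ne0$, and omit the argument $v$ when it is clear.

### 3.1 Virtual batteries

The virtual battery of level $v$ has unit capacity and imports $v$ at every step. Its charge is
$$\sigma_0=\mathbf 1\{v>0\},\qquad\sigma_t=\operatorname{clip}_{[0,1]}(\sigma_{t-1}+v-d_t).\tag{3}$$
Step $t$ is *dry* if the argument of the clip is negative, and an *overflow* if it exceeds 1. Both are called *contacts*. Time 0 counts as an overflow if $v>0$ and as dry if $v<0$.

The *age* $a_t$ is the time since the last contact. Thus $a_t=0$ at a contact, and $a_t=a_{t-1}+1$ otherwise.

A dry contact suggests that imports should have exceeded $v$ since the previous contact. We count these steps by
$$G_0=0,\qquad G_t=G_{t-1}+(a_{t-1}+1)\,\mathbf 1\{t\text{ is dry}\}.$$
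The last $a_t$ steps are still undecided. A *crediting rule* provisionally counts $h_t\in[0,a_t]$ of them, with the help of a flag $x_t\in\{0,1\}$. We use two rules, both starting from $x_0=\mathbf 1\{v<0\}$ and $h_0=0$.

**Lazy rule, with lookahead $W$.** If there is a contact in $[t,\min(t+W,T)]$, set $x_t=1$ if the first one is dry and $x_t=0$ otherwise. If there is none, set $x_t=x_{t-1}$. Put $h_t=x_ta_t$.

**Pausing rule, with threshold $\lambda\in(0,1)$ and no lookahead.** Set $x_t=1$ if $t$ is dry, $x_t=0$ if $\sigma_t>\lambda$, and $x_t=x_{t-1}$ otherwise. Put $h_t=0$ at a contact, and $h_t=h_{t-1}+x_t$ otherwise.

### 3.2 Repaying the debt

Each level has a cumulative target $X_t=G_t+h_t$, which jumps when the past is reassessed. Its output $y_t$ follows the target but may leave $[0,1]$ by at most $K-1$. The remainder is a debt $q_t$.

> **Algorithm 1: Level tracking**
>
> **Input:** $K>1$ and a crediting rule.
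>
> 1. At every level, initialize $X_0=q_0=0$ and $y_0=x_0$.
> 2. For $t=1,\dots,T$:
>    - At every level, update the virtual battery and the target $X_t=G_t+h_t$.
>    - Set $w_t=q_{t-1}+X_t-X_{t-1}$, $\ y_t=\operatorname{clip}_{[1-K,\,K]}(w_t)$ and $q_t=w_t-y_t$.
>    - Import $e_t=\int_{\mathbb R}\big(y_t(v)-x_0(v)\big)\,dv$.

The integrand vanishes for large $|v|$, where every step is a contact of the same type. Each demand adds at most three breakpoints in $v$. All quantities are therefore piecewise affine or piecewise constant with $O(T)$ pieces, and the algorithm uses polynomially many arithmetic operations.

## 4 Theoretical analysis

A single level can stay undecided for a long time, but few levels can do so together.

**Lemma 1.** *For each $t$, the charge $\sigma_t(v)$ is nondecreasing in $v$, and its slope equals $a_t(v)$ except at finitely many levels. In particular,*
$$\int_{\mathbb R}a_t(v)\,dv\le1.$$

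We bound each level's debt by a weighted sum of its past ages. The best weights solve the linear program
$$\Lambda_{n,W}(K)=\min_{\omega\ge0}\Big\{\sum_{r=0}^{n-1}\omega_r\ :\ \sum_{r=(i-W)^+}^{j-1}(j-r)\,\omega_r\ge j-Ki\ \text{ for all }1\le i<j\le n\Big\}.\tag{4}$$

**Theorem 1.** *Let $K>1$ and $W\ge0$. Algorithm 1 with the lazy rule has reserve $1+\Lambda_{T,W}(K)$. It is $(2K-1)$-competitive for ramping on all demands, and $K$-competitive for the peak on nonnegative demands.*

The dual of (4) gives the converse.

**Theorem 2.** *Let $K>1$ and $1\le n\le T$, and put $\rho=\Lambda_{n,W}(K)+\mathbf 1\{W=0\}$. Consider any controller with lookahead $W$ and reserve $R$.*

*(a) If it is $K$-competitive for the peak on nonnegative demands, then $R\ge\rho$.*

*(b) If it is $(2K-1)$-competitive for ramping, even only on nonnegative demands, then $R\ge(1-n/T)\rho$.*

Take $n=T$ in (a). For its peak guarantee, Algorithm 1 uses exactly the least possible reserve when $W=0$, and at most one unit more than the least for any $W$. Its ramping guarantee costs no further storage.

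To evaluate (4), define
$$\kappa(c)=c\,(e^{1/c}-1).$$
This is a continuous decreasing bijection from $(0,\infty)$ to $(1,\infty)$.

**Lemma 2.** *For each $c>0$ and all $n\ge W+1$,*
$$\Lambda_{n,W}(\kappa(c))=c\ln\frac n{W+1}+O_c(1),$$
*and the error term is at most $1+c$ from above.*

**Corollary 1.** *Consider the optimal competitive ratios for ramping and for the peak, the latter on nonnegative demands, among controllers with lookahead $W$ and reserve $R$.*

*(a) Suppose that $T/(W+1)\to\infty$ and $R/\ln(T/(W+1))\to c\in(0,\infty)$. The ratios tend to $2\kappa(c)-1$ and $\kappa(c)$, respectively. Algorithm 1 attains both limits simultaneously.*

*(b) If $W=0$ and $R\ge1$ is fixed, both ratios are $\Theta_R(T^{1/\lfloor R\rfloor})$.*

For example, $c=1$ gives the ratios $2e-3\approx2.44$ and $e-1\approx1.72$. A perfect forecast over $T^{o(1)}$ steps does not change the leading storage requirement, and one over $\sqrt T$ steps halves it.

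The lazy rule can keep imports high after demand has fallen, which is expensive under a convex cost. The pausing rule, run with virtual batteries larger than the benchmark's, removes this defect.

**Theorem 3.** *Let $0<\epsilon\le1/2$. There is a controller with no lookahead and reserve $O(\epsilon^{-3}\log T)$ such that, for every demand sequence and every 1-feasible $e^*$,*
$$V(e)\le(1+4\epsilon)\,V(e^*).$$
*If the demands are nonnegative, the same controller satisfies*
$$\|e^+\|_p\le(1+4\epsilon)\,\|(e^*)^+\|_p\qquad\text{for all }2\le p\le\infty.$$
*Conversely, for fixed $A\ge1$, any controller with no lookahead that is $A$-competitive for any one of these costs on nonnegative demands has reserve $\Omega_A(\log T)$.*

## 5 Implications for the CityLearn Challenge

*Coordination.* Ideal batteries kept at equal fractions of their capacities act as one battery. The results therefore apply to a coordinated district, with $d_t$ its total net demand.

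*Long deployments.* The factor $\log T$ requires long stretches of demand that the benchmark can flatten completely. Suppose that no $H$ consecutive demands can be served at constant import by a unit battery, as with a pronounced daily cycle. Then the controller of Theorem 1 keeps $|S_t|\le1+\Lambda_{n,W}(K)$ with $n=\lceil KH/(K-1)\rceil$, whatever the horizon (Appendix A.3). It does not need to know $H$.

*Imperfect forecasts.* Algorithm 1 can also correct a forecast-based plan. Let $V_C^*(d)$ be the least ramping of a $C$-feasible schedule.

**Corollary 2.** *Let $\hat d$ be any forecast available in advance, and let $C,\eta>0$ and $K>1$. There is a controller with no lookahead, capacity $C+\eta\,(3+2\Lambda_{T,0}(K))$ and an initial charge determined by the forecast, such that for every $d$,*
$$V(e)\le V_C^*(d)+2K\,V_\eta^*(d-\hat d).$$

The extra storage is thus proportional to a freely chosen $\eta$. The extra ramping depends only on the part of the forecast error that capacity $\eta$ cannot absorb.

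*Scope.* Our model is the electric battery in the planner of Khattar and Jin, with unit efficiency and no decay. We do not treat losses, the device limits of thermal storage, average daily peaks or emissions, and we report no experiments.

## 6 Conclusion and future directions

For an ideal battery, a logarithmic factor of extra storage is necessary and sufficient to compete with full knowledge of the future. The leading constant is the same for ramping ratio $2K-1$ as for peak ratio $K$, and one controller achieves both. Natural next questions are the effect of power limits and conversion losses, and the best dependence on $\epsilon$ in Theorem 3.

## A Proofs of the results in the main paper

We write $\Delta X_t=X_t-X_{t-1}$. A *switch* is a step with $x_t\ne x_{t-1}$. The supporting Lemmas 3–6 are stated and proved in A.9.

### A.1 Proof of Proposition 1

On zero demand, the planner executes its first plan, since a different optimal continuation would give a second solution at $t=1$. If that plan is nonzero, the ratio is infinite.

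Otherwise, zero is the unique minimizer. The constraints are slack there and the objective is positively homogeneous. So the objective is positive on every nonzero plan, including plans that vanish before step $t$. The planner therefore chooses $e_t=0$ whenever $e_{t-1}=0$ and $|S_{t-1}-d_t|\le R$.

Take $d_t=R/(T-1)$ for $t<T$ and $d_T=1$. The planner imports nothing before step $T$, so $S_{T-1}=-R$ and $e_T\ge1$. The constant schedule $(R+1)/(T-1)\le1$ keeps $S_t\in[0,1]$, and its ramping is $(R+1)/(T-1)$. ∎

### A.2 Proof of Lemma 1

By induction, $\sigma_{t-1}(v)+v-d_t$ is strictly increasing, continuous away from 0, and piecewise affine with slope $a_{t-1}+1$. Clipping adds at most two breakpoints. It makes the slope zero at contacts and leaves it unchanged elsewhere, so the slope becomes $a_t$. Since $\sigma_t$ is nondecreasing with values in $[0,1]$, its slope integrates to at most 1. ∎

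We record a consequence. Let $L_t(v)$ be the total amount added by clipping at dry steps up to time $t$, and let $U_t(v)$ be the total amount removed at overflows. With $D_t=\sum_{u\le t}d_u$,
$$\sigma_t=\sigma_0+vt-D_t+L_t-U_t.\tag{5}$$
The argument above shows that $L_t$ is nonincreasing in $v$, that $U_t$ is nondecreasing, and that both are continuous away from 0. A dry step $u$ contributes slope $-(a_{u-1}+1)$ to $L_t$. Together with (5), this gives
$$L_t'=-G_t,\qquad U_t'=t-G_t-a_t.\tag{6}$$
Also, $L_t$ vanishes for large positive $v$, and $U_t$ vanishes for large negative $v$.

### A.3 Proof of Theorem 1

Checking dry steps, overflows and other steps separately gives, for the lazy rule,
$$\Delta X_t=x_t+(x_t-x_{t-1})\,a_{t-1}.\tag{7}$$
Let $e^*$ be 1-feasible.

*Ramping.* Let $N(v)$ be the number of pairs of consecutive contacts of different types. The flag runs through the types of the contacts in their order, so it has at most $N(v)$ switches. By (7) and Lemma 5(a,b),
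$$\sum_t|y_t-y_{t-1}|\le(2K-1)N(v).$$
If an overflow $\tau$ is followed by a dry contact $t$, then $\sum_{\tau<u\le t}(d_u-v)>1$. In the opposite order, the sum is less than $-1$. These signs alternate, and the first is the sign of $v$. Lemma 6 gives $\int N\le V(e^*)$. Hence
$$V(e)\le\int\sum_t|y_t-y_{t-1}|\,dv\le(2K-1)V(e^*).$$

*Peak.* Let $d\ge0$. At a negative level every step is dry, so $y_t=x_0$. At a level $v>P(e^*)$ no step is dry. Indeed, the first dry step would give an interval with $\sum(d_u-v)>1$, and then (1) would force $e_u^*>v$ for some $u$. So $y_t=0$ at these levels, and
$$e_t=\int_0^{P(e^*)}y_t\,dv\le KP(e^*).$$

*Reserve.* Let $\omega$ be optimal in (4) with $n=T$. Fix $t$ and a level with $q_t\ne0$, and take $u<t$ from Lemma 4. Put
$$i=t-u,\qquad j=i+a_u.$$
Then $0<|q_t|\le j-Ki$ and $1\le i<j\le t$.

Since $\Delta X_{u+1}\notin[0,1]$, (7) shows that $u+1$ is a switch and that $u$ is not a contact. There is then no contact in $[u,\min(u+W,T)]$, because the first one would determine both $x_u$ and $x_{u+1}$. Consequently $a_{t-r}=j-r$ for $(i-W)^+\le r<j$. The constraint $(i,j)$ of (4) yields
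$$|q_t(v)|\le\sum_{r=0}^{t-1}\omega_r\,a_{t-r}(v).\tag{8}$$
This also holds when $q_t=0$. Integrating with Lemma 1 gives $\int|q_t|\le\Lambda_{T,W}(K)$, and Lemma 3 completes the proof. ∎

**Remarks.** When $W=0$, the identity $a_{t-r}=j-r$ follows from the definition of age alone. The reserve bound $1+\Lambda_{T,0}(K)$ therefore holds for the pausing rule too.

If no $H$ consecutive demands can be served at constant import by a unit battery, all ages are below $H$. Then $j-i<H$ and $j>Ki$ imply $j<KH/(K-1)$. We may use the weights for $n=\lceil KH/(K-1)\rceil$, extended by zero, as claimed in Section 5.

### A.4 Proof of Theorem 2

Program (4) is feasible and bounded. By linear programming duality,
$$\Lambda_{n,W}(K)=\max_{m\ge0}\Big\{\sum m_{ij}(j-Ki)\ :\ \sum_{i\le r+W}m_{ij}(j-r)^+\le1\ \text{ for }0\le r<n\Big\},\tag{9}$$
where the sums run over pairs $1\le i<j\le n$. Fix an optimal $m$.

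Interpret $m_{ij}$ as a layer of demand that is present in the last $j$ of $n$ steps, and set
$$b_t=\sum_{j>n-t}m_{ij}+\mathbf 1\{W=0,\ t=n\},\qquad1\le t\le n.$$
For $0\le r<n$, put $p_r=\sum_{i>r+W}m_{ij}$. Let $d^{(r)}$ be the nonnegative input that equals $b_t$ for $t\le n-r$ and equals $p_r$ afterwards.

On $d^{(r)}$, consider the schedule
$$e_t^*=\sum_{i>r+W,\ j>n-t}m_{ij}.$$
It is nondecreasing and equals $p_r$ from step $n-r$ on. Its peak and its ramping are therefore both $p_r$. It never exceeds the demand, and the layers that it leaves to the battery have total energy $\sum_{i\le r+W}m_{ij}(j-r)^+\le1$. The extra unit at step $n$ occurs only when $W=r=0$, and in that case no layer is left to the battery. So $e^*$ is 1-feasible.

Let $e$ be the controller's schedule on $d^{(0)}$. For $t\le n$, put $r(t)=(n-t-W)^+$. The inputs $d^{(0)}$ and $d^{(r(t))}$ agree on everything visible at step $t$, so the controller imports the same $e_t$ on both. Since $r(t)+W\ge n-t$, we have $\sum_{t\le n}p_{r(t)}\le\sum i\,m_{ij}$. It follows that
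$$\sum_{t\le n}\big(b_t-Kp_{r(t)}\big)\ge\rho.\tag{10}$$

(a) Competitiveness on $d^{(r(t))}$ gives $e_t\le Kp_{r(t)}$. By (10), $R\ge-S_n\ge\rho$.

(b) We may assume $n<T$. Fix $t\le n$, and let $\tilde e$ be the controller's schedule on $d^{(r(t))}$. During the last $T-n$ steps, demand equals $p_{r(t)}$ and the stored energy rises by at most $2R$. So some $u>n$ has
$$\tilde e_u\le p_{r(t)}+\frac{2R}{T-n}.$$
The schedule passes from 0 to $e_t$ and then to $\tilde e_u$, which gives
$$2e_t-\tilde e_u\le V(\tilde e)\le(2K-1)\,p_{r(t)}.$$
Thus $e_t\le Kp_{r(t)}+R/(T-n)$. By (10), $R\ge\rho-nR/(T-n)$, which rearranges to the claim. ∎

### A.5 Proof of Lemma 2

Put $K=\kappa(c)$, $z=e^{1/c}$ and $\psi(s)=s\ln s-s+1$. The convex function $c\psi(s)-s$ has its minimum at $z$, with value $-K$. Hence
$$c\psi(s)\ge s-K\quad(s>0),\qquad c\psi(z)=z-K.\tag{11}$$

*Upper bound.* Take $\omega_0=1$, $\omega_r=c/r$ for $W<r<n$, and all other weights zero. The constraints of (4) with $i\le W$ are met by $\omega_0$. For $i>W$,
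$$\sum_{r=i}^{j-1}(j-r)\frac cr\ge c\int_i^j\frac{j-s}s\,ds=c\,i\,\psi(j/i)\ge j-Ki.$$
The weights sum to at most $1+c+c\ln(n/(W+1))$.

*Lower bound.* Put $\mu=1/\psi(z)$, $\beta=(W+1)/(z-1)$ and $I=\lfloor n/z\rfloor$. For $0\le i\le I$, let
$$m_i=\mu\int_{i+\beta}^{i+1+\beta}\frac{ds}{s^2}=\frac\mu{(i+\beta)(i+1+\beta)}.$$
In (9), give mass $m_i$ to the pair $(i,\lfloor zi\rfloor)$ whenever $\lfloor zi\rfloor>i$.

To check feasibility, fix $r$ and put $r'=r+z\beta$. If $i\le r+W$ and $s\in[i+\beta,i+1+\beta]$, then $s\le r'$ and $zi-r\le zs-r'$. The left side of constraint $r$ is therefore at most
$$\mu\int_{r'/z}^{r'}\frac{zs-r'}{s^2}\,ds=\mu\psi(z)=1.$$

The omitted indices have $\lfloor zi\rfloor-Ki\le0$, so the objective is at least $(z-K)\sum_iim_i-\sum_im_i$. We have $\sum_im_i\le\mu/\beta\le\mu(z-1)$, and
$$\sum_iim_i=\mu\sum_{i=0}^I\frac1{i+\beta}-(1+\beta)\sum_im_i\ge\mu\ln\frac n{z\beta}-\mu z.$$
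By (11), $\mu(z-K)=c$. The objective is thus at least $c\ln(n/(W+1))-O_c(1)$. ∎

### A.6 Proof of Corollary 1

(a) Let $0<c'<c$. By Lemma 2, eventually $1+\Lambda_{T,W}(\kappa(c'))\le R$. Theorem 1 then gives both ratios with $K=\kappa(c')$.

Now let $c'>c$. Choose $\delta>0$ with $(1-\delta)c'>c$, and take $n=\lfloor\delta T\rfloor$. Theorem 2 and Lemma 2 eventually exclude the peak ratio $\kappa(c')$ and the ramping ratio $2\kappa(c')-1$. Let $c'\to c$ on both sides.

(b) Put $k=\lfloor R\rfloor$. For the upper bound, take $K=\lceil T^{1/k}\rceil$ and put unit weights on those of $K,K^2,\dots,K^{k-1}$ that are below $T$. A constraint of (4) matters only if $j>Ki$, which forces $i<K^{k-1}$. One of the weighted points $r$ then lies in $[i,Ki]$, and $j-r\ge j-Ki$. So $1+\Lambda_{T,0}(K)\le k\le R$, and Theorem 1 applies.

For the lower bound, choose $\delta\in(0,1)$ with $R/(1-\delta)<k+1$. Let $n=\lfloor\delta T\rfloor$ and $Q=\lfloor n^{1/k}\rfloor$, with $T$ large enough that $Q\ge2$. In (9), give mass $Q^{-l}$ to the pair $(Q^{l-1},Q^l)$ for $l=1,\dots,k$. Each constraint involves at most one of these pairs and is satisfied. Hence $\Lambda_{n,0}(K)\ge k(1-K/Q)$ for every $K>1$. Either part of Theorem 2 gives
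$$1+k(1-K/Q)\le\frac R{1-\delta},$$
so $K=\Omega_R(T^{1/k})$. ∎

### A.7 Proof of Theorem 3

Put $K=1+\epsilon$ and $\lambda=\epsilon^2/(1+\epsilon^2)$. Rescale energy so that $e^*$ is $\lambda$-feasible, and run Algorithm 1 with the pausing rule.

*Reserve.* Since $e^\epsilon\le1+\epsilon+\epsilon^2$, we have $K=\kappa(c)$ for some $c\le1/\epsilon$. By the remarks in A.3 and Lemma 2, the reserve in the original units is at most
$$\lambda^{-1}(2+c+c\ln T)=O(\epsilon^{-3}\log T).$$

*Ramping.* Let $N(v)$ now count switches. At a switch $t$ from 0 to 1, let $\tau<t$ be the last time with $\sigma_\tau>\lambda$. There is no contact strictly between $\tau$ and $t$, so $\sum_{\tau<u\le t}(d_u-v)>\lambda$. At a switch from 1 to 0, let $\tau$ be the last dry contact. The same sum is then less than $-\lambda$. In both cases $\tau$ is no earlier than the previous switch. Lemma 6 gives $\int N\le V(e^*)$.

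Consider a step that is not a switch. There are three cases.

- If it is not a contact, then $\Delta X_t=x_t$.
- If it is dry, the flag has equaled 1 since the previous contact. So $h_{t-1}=a_{t-1}$, and again $\Delta X_t=x_t$.
- If it is an overflow, then $x_t=0$ and $\Delta X_t=-h_{t-1}$. This is nonzero only if a switch has occurred since the previous contact, which happens for at most $N(v)$ overflows.

By Lemma 5, $\sum_t|y_t-y_{t-1}|\le(2K-1)N+2(K-1)N=(1+4\epsilon)N$. Integration gives the ramping bound.

*Power costs.* Let $d\ge0$ and $2\le p<\infty$. Negative levels contribute nothing to $e_t$, so we consider $v>0$. Put
$$F(v)=\sum_t(e_t^*-v)^+,\qquad E=\|(e^*)^+\|_p^p=\int_0^\infty p(p-1)v^{p-2}F(v)\,dv.$$

**Step 1: what the benchmark must import.** Group the dry contacts into maximal blocks that are not interrupted by an overflow, and let $B(v)$ be the number of blocks. Consider the interval that starts just after the overflow preceding a block and ends at the block's last dry contact. On it, $\sum(d_u-v)$ equals 1 plus the amount added by clipping. These intervals are disjoint, so (1) with $C=\lambda$ gives
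$$F(v)\ge L_T(v)+(1-\lambda)B(v).\tag{12}$$
By (6), $L_T(v)=\int_v^\infty G_T$. Tonelli's theorem and (12) yield
$$\int_0^\infty pv^{p-1}G_T(v)\,dv=\int_0^\infty p(p-1)v^{p-2}L_T(v)\,dv\le E.\tag{13}$$

**Step 2: what one level imports.** Let $\mathcal G(v)$ be the set of steps $u\in\{1,\dots,T\}$ for which the first contact in $[u,T]$ exists and is dry. Then $|\mathcal G(v)|=G_T(v)$. Let $\mathcal J(v)$ be the set of steps outside $\mathcal G(v)$ that have flag 1.

We have $y_t^++q_t^+=w_t^+\le q_{t-1}^++(\Delta X_t)^+$. The target decreases only at overflows, where it falls by $h_{t-1}$. Therefore
$$\sum_ty_t^+\le\sum_t(\Delta X_t)^+=G_T+h_T+\sum_{\text{overflows }t\ge1}h_{t-1}=|\mathcal G(v)|+|\mathcal J(v)|.\tag{14}$$

**Step 3: comparison with a lower level.** Put $v'=(1-\epsilon)v$. By monotonicity, a dry step for $v$ is dry for $v'$, and an overflow for $v'$ is an overflow for $v$. Hence $\mathcal G(v)\subseteq\mathcal G(v')$.

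The set $\mathcal J(v)$ consists of at most $B(v)$ runs $(\tau,t]$, each starting after the last dry contact $\tau$ of a block. On such a run, level $v$ has no contact and its charge is at most $\lambda$. Level $v'$ is dry at $\tau$ and has no overflow on the run. Let $\tau'$ be its last dry step in $[\tau,t]$. Then $(\tau,\tau']\subseteq\mathcal G(v')$, and
$$0\le\sigma_t(v')=\sigma_t(v)-\sigma_{\tau'}(v)-\epsilon v\,(t-\tau')\le\lambda-\epsilon v\,(t-\tau').$$
So at most $\lambda/(\epsilon v)$ steps of each run lie outside $\mathcal G(v')$. Combining this with (12), (14) and $\lambda/(1-\lambda)=\epsilon^2$ gives
$$\sum_ty_t^+(v)\le G_T\big((1-\epsilon)v\big)+\frac{\epsilon F(v)}v.\tag{15}$$

**Step 4: integration over levels.** The function $\Phi(v)=\int_0^vy_t^+$ satisfies $\Phi(v)\le Kv$ and $e_t^+\le\Phi(\infty)$. Integrating $(\Phi^p)'=p\Phi^{p-1}y_t^+$ gives
$$(e_t^+)^p\le K^{p-1}\int_0^\infty pv^{p-1}y_t^+(v)\,dv.$$
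Sum over $t$ and apply (13) and (15):
$$\|e^+\|_p^p\le K^{p-1}\Big((1-\epsilon)^{-p}+\frac\epsilon{p-1}\Big)E\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^pE\le(1+4\epsilon)^pE.$$
The controller does not depend on $p$. Taking $p$-th roots and letting $p\to\infty$ covers $p=\infty$.

*Converse.* For ramping and for $p=\infty$, use Theorem 2 with $n=\lfloor T/2\rfloor$ and Lemma 2.

For $2\le p<\infty$, put $\alpha=1-1/p\ge1/2$, $Q=\lceil16A^2\rceil$ and $k=\lfloor\log_QT\rfloor$. For $1\le l\le k$, let $g_l=Q^{k-l}$ and $t_l=g_1+\dots+g_l$, with $t_0=0$. Place a unit demand at each of $t_1,\dots,t_k$, and zero demand elsewhere.

Consider the input that contains only the first $l$ of these demands. Importing $1/g_i$ on $(t_{i-1},t_i]$ for $i\le l$, and nothing afterwards, is 1-feasible. Its $\ell_p$ norm is at most $\sum_{i\le l}g_i^{-\alpha}\le2g_l^{-\alpha}$. Before step $t_{l+1}$, the controller cannot distinguish this input from the full one. By Hölder's inequality, its total import on $[t_l,t_{l+1})$ is at most
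$$g_{l+1}^\alpha\cdot2Ag_l^{-\alpha}=2AQ^{-\alpha}\le\tfrac12.$$
Before $t_1$ its imports are nonpositive, by comparison with zero demand. Hence $R\ge-S_{t_k-1}\ge(k-1)/2$. ∎

### A.8 Proof of Corollary 2

Let $\hat e$ attain $V_{C+\eta}^*(\hat d)$. Subtracting an $\eta$-feasible schedule for $d-\hat d$ from a $C$-feasible schedule for $d$ gives a $(C+\eta)$-feasible schedule for $\hat d$. So
$$V(\hat e)\le V_C^*(d)+V_\eta^*(d-\hat d).$$
Add to $\hat e$ the output of the controller of Theorem 1, run on $d-\hat d$ with $W=0$ and energy unit $\eta$. This adds at most $(2K-1)V_\eta^*(d-\hat d)$ to the ramping and $2\eta(1+\Lambda_{T,0}(K))$ to the capacity. ∎

### A.9 Supporting lemmas

Lemmas 3–5 hold for both crediting rules.

**Lemma 3.** *Algorithm 1 satisfies $|S_t|\le1+\int|q_t|\,dv$.*

*Proof.* Since $\sum_{u=1}^ty_u=X_t-q_t$, we have $S_t=Z_t-\int q_t$, where
$$Z_t=\int_0^\infty X_t\,dv-\int_{-\infty}^0(t-X_t)\,dv-D_t.$$
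By (6),
$$Z_t=L_t(0+)+\int_0^\infty h_t-U_t(0-)-\int_{-\infty}^0(a_t-h_t)-D_t.$$
Substituting (5) at $0+$ gives
$$Z_t=\Big[\sigma_t(0+)+\int_0^\infty h_t-\int_{-\infty}^0(a_t-h_t)\Big]+\big[U_t(0+)-U_t(0-)\big]-1.$$
By Lemma 1, $\int_0^\infty a_t\le1-\sigma_t(0+)$ and $\int_{-\infty}^0a_t\le\sigma_t(0+)$. Since $0\le h_t\le a_t$, the first bracket lies in $[0,1]$.

Subtracting (5) at $0-$ from (5) at $0+$ gives
$$[\sigma_t(0+)-\sigma_t(0-)]+[U_t(0+)-U_t(0-)]+[L_t(0-)-L_t(0+)]=1.$$
All three terms are nonnegative, so $U_t(0+)-U_t(0-)$ also lies in $[0,1]$. Hence $|Z_t|\le1$. ∎

**Lemma 4.** *If $q_t\ne0$, there is $u\in\{0,\dots,t-1\}$ such that $|q_t|\le a_u-(K-1)(t-u)$ and $\Delta X_{u+1}\notin[0,1]$.*

*Proof.* The count $G_t$ is nondecreasing, and $G_t+a_t$ increases by at most 1 per step. Since $G_t\le X_t\le G_t+a_t$, for every $u<t$,
$$-a_u\le X_t-X_u\le a_u+(t-u).$$

Suppose $q_t>0$, and let $u<t$ be the last time with $q_u\le0$. The output equals $K$ on $(u,t]$, so
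$$q_t\le X_t-X_u-K(t-u)\le a_u-(K-1)(t-u).$$
Moreover, $q_{u+1}>0$ forces $\Delta X_{u+1}>K$.

Suppose $q_t<0$, and let $u<t$ be the last time with $q_u\ge0$. The output equals $1-K$ on $(u,t]$, so $q_t\ge-a_u+(K-1)(t-u)$. Here $\Delta X_{u+1}<1-K$. ∎

**Lemma 5.** *Let $A_t=|y_t-y_{t-1}|+|y_t-x_t|-|y_{t-1}-x_{t-1}|$. Then $\sum_t|y_t-y_{t-1}|\le\sum_tA_t$, and:*

*(a) $A_t=0$ if $x_{t-1}=x_t=\Delta X_t$;*

*(b) $A_t\le2K-1$ at a switch;*

*(c) $A_t\le2(K-1)$ if $x_{t-1}=x_t=0$ and $\Delta X_t\le0$.*

*Proof.* The first claim follows by telescoping, since $y_0=x_0$.

(a) It suffices to show that $y_t$ lies between $y_{t-1}$ and $x_t$. If $q_{t-1}=0$, then $y_t=x_t$. If $q_{t-1}>0$, then $y_{t-1}=K$ and $y_t\in[x_t,K]$. If $q_{t-1}<0$, then $y_{t-1}=1-K$ and $y_t\in[1-K,x_t]$.

(b) The triangle inequality gives $A_t\le|y_t-x_{t-1}|+|y_t-x_t|$. At a switch this equals $|y_t|+|y_t-1|$, which is at most $2K-1$ on $[1-K,K]$.

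(c) If $y_t>0$, then $q_{t-1}>0$, so $y_{t-1}=K$ and $A_t=0$. Otherwise, the same triangle inequality gives $A_t\le2|y_t|\le2(K-1)$. ∎

**Lemma 6.** *Let $e^*$ be $C$-feasible. Suppose that, for each $v\ne0$, there are $N(v)$ successive disjoint intervals on which $\sum(d_u-v)$ exceeds $C$ in absolute value, with alternating signs that begin with the sign of $v$. Then $\int N(v)\,dv\le V(e^*)$.*

*Proof.* By (1), each interval contains a step $u$ at which $e_u^*-v$ has the sign of that interval. Initially, $e_0^*-v=-v$ has the sign opposite to that of the first interval. So, apart from the finitely many values taken by $e^*$, the level $v$ lies strictly between $e_{t-1}^*$ and $e_t^*$ for at least $N(v)$ steps $t$. The integral over $v$ of the number of such steps is $V(e^*)$. ∎
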